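# Optimal convergence exponents of safeguarded stepwise uncertainty reduction for the excursion volume of a Matérn process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\xi$ be a centered Gaussian process on $\mathbb R^d$ with a known Matérn-type covariance of smoothness $s$. Let $\alpha$ be the volume of its excursion set under a Gaussian-like input distribution. Put $\kappa=d-\min(s,1)$ and assume $\kappa>0$. We first show that no sequential design using $n$ evaluations on average estimates $\alpha$ with mean square error below $n^{-1-2s/\kappa}$, up to logarithms. We then show that the square-root criterion of Vazquez and Piera-Martínez attains this exponent. The criterion is used with the posterior mean estimator, a stopping rule and, if $s>1$, a safeguard against evaluating points whose class is nearly certain. If the square root is replaced by a power $a\in(0,1]$, the safeguarded algorithm has the optimal exponent if and only if $a\le (s+\kappa)/(2s+\kappa)$. In particular, the safeguarded versions of the integrated misclassification and integrated Bernoulli variance criteria are suboptimal.

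## 1 Introduction

We study the estimation of
$$\alpha:=\mu\{x\in\mathbb R^d:\xi(x)\ge u\}\tag{1}$$
from sequentially chosen evaluations of a Gaussian process $\xi$. In reliability analysis, $\xi$ models an expensive simulator, $\mu$ is the distribution of its inputs and $\alpha$ is a probability of failure.

Vazquez and Piera-Martínez (2006) bounded the mean square error of a Kriging estimator of $\alpha$ by about $n^{-s/d}$, for a lattice of $n$ points in a bounded domain. To accelerate convergence, they proposed to choose each new point $x$ by minimizing a discretization of
$$\int\big(\mathsf E_{n,x}\,\tau_{n+1}(y)\big)^{1/2}\,d\mu(y).\tag{2}$$
Here $\tau_{n+1}(y)$ is the probability of misclassifying $y$ after the evaluation. The square root comes from Minkowski's inequality. Later stepwise uncertainty reduction (SUR) criteria often omit it and integrate $\tau$ or $\tau(1-\tau)$ instead (Bect et al., 2012; Chevalier et al., 2014).

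Bect, Bachoc and Ginsbourger (2019) proved the consistency of several SUR strategies and left their rates open. Karvonen and Santin (2026) obtained the optimal rate of the greedy design for the linear functional $\int\xi\,d\mu$, where the design does not depend on the observed values. We know of no published rate for (2).

Section 2 gives the lower bound $n^{-1-2s/\kappa}$, up to logarithms, for all sequential designs. Section 3 shows that a safeguarded form of (2) attains it up to a factor $n^{o(1)}$. Section 4 shows that the safeguarded algorithm loses a power of $n$ when the square root is omitted. Section 5 gives examples.

Minkowski's inequality alone would miss the rate by a factor $n$. To recover this factor, one must show that errors made in different places are nearly uncorrelated. When $s>1$, the design concentrates near a hypersurface, and estimates based on the fill distance do not give this. We use instead the fact that the level set of a Matérn process is too rough to follow the zero set of a polynomial.

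Throughout, the mean and covariance are known, $\mu$ is Gaussian-like, integrals are computed exactly, and the case $d=1$, $s\ge1$ is excluded. The mean square upper bound is stated in terms of the expected number of evaluations. For a fixed number of evaluations, our upper bound is an almost sure rate.

## 2 Excursion set volume estimation from sequential evaluations

This section fixes the model and bounds the accuracy of every sequential design.

### 2.1 Kriging basics

The probability measure $\mu$ has a positive $C^1$ density $w$ such that
$$w(x)\le Ce^{-c|x|^2},\qquad |\nabla\log w(x)|\le C(1+|x|).\tag{3}$$
Every nondegenerate Gaussian distribution qualifies. The process $\xi$ is centered, stationary and continuous, with unit variance. Its covariance $k$ satisfies
$$c(1+|\omega|^2)^{-\nu}\le\tilde k(\omega)\le C(1+|\omega|^2)^{-\nu}.\tag{4}$$
We put
$$s=\nu-d/2>0,\qquad \gamma=\min(s,1),\qquad \kappa=d-\gamma,$$
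and assume $\kappa>0$. These assumptions hold in all statements below. The positive constants $c,C$ may change from line to line.

In a sequential design, $x_{n+1}$ is measurable with respect to the $\sigma$-algebra $\mathcal F_n$ generated by the first $n$ evaluations. We write $\mathsf P_n$, $\mathsf E_n$ and $\operatorname{var}_n$ for conditioning on $\mathcal F_n$, and $\mathsf E_{n,x}$ when $x_{n+1}=x$. Under $\mathsf P_n$, the process is Gaussian with the Kriging mean $\xi_n$, covariance $k_n$ and variance $\sigma_n^2$. The same holds at finite stopping times.

The reproducing kernel Hilbert space $(\mathcal H,\|\cdot\|)$ of $k$ is $H^\nu(\mathbb R^d)$, with an equivalent norm. That of $k_n$ is
$$\mathcal H_n=\{f\in\mathcal H:f(x_1)=\dots=f(x_n)=0\}.$$
In particular, $|f(y)|\le\sigma_n(y)\|f\|$ for $f\in\mathcal H_n$.

Let $\varphi$ and $\Psi$ be the standard Gaussian density and tail function. Define
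$$\tau_n=\Psi(|\xi_n-u|/\sigma_n),\qquad \alpha_n=\mathsf E_n\alpha,\qquad V_n=\operatorname{var}_n\alpha,$$
with $\tau_n=0$ at design points. At a stopping time $N$, the best estimator of $\alpha$ is $\alpha_N$, and its mean square error is $\mathsf EV_N$. The sequence $(V_n)$ is a supermartingale.

The standard facts (A1)–(A4) used below are collected in the Appendix.

### 2.2 A lower bound

**Theorem 1.** *For every sequential design, every $n\ge2$ and every stopping time $N$ with $\mathsf EN\le n$,*
$$\mathsf EV_N\ge c\,n^{-1-2s/\kappa}(\log n)^{-C}.$$

The proof adapts the classical bump function method (see Ritter, 2000). The replacement of $d$ by the dimension $\kappa$ of the boundary is familiar from active learning (Castro and Nowak, 2008).

*Proof.* Divide $U_0=[0,1]^d$ into cubes $B$ of small side $\rho$. Let $L=\log(1/\rho)$, let $\eta=c_1\rho^s$ be as in (A2), and let $\eta'$ be the power of $2$ in $(\eta/(2L),\eta/L]$. Put
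$$\Lambda_B=\frac1{\eta'}\,\mu\{y\in B:|\xi(y)-u|\le\eta'\},\qquad \Lambda(\eta')=\sum_B\Lambda_B .$$
Then $\mathsf E\Lambda(\eta')\ge c$, and (A3) gives $\mathsf E\sum_B\Lambda_B^2\le C\rho^\kappa$.

Call $B$ *empty* if its open concentric triple $3B$ contains none of $x_1,\dots,x_N$. At most $3^dN$ cubes are not empty. By the Cauchy–Schwarz inequality,
$$\mathsf E\sum_{B\text{ not empty}}\Lambda_B\le C(\rho^\kappa\,\mathsf EN)^{1/2}.\tag{5}$$
Take $\rho^{-\kappa}$ of the order of a large multiple of $n$. The empty cubes then contribute at least $c$ to $\mathsf E\Lambda(\eta')$. The grid splits into $3^d$ families of cubes with disjoint triples, so the same is true within one family. From now on, sums run over the empty cubes of that family.

Write $\xi=\xi'+\sum_BZ_B\psi_B$ as in (A2), and put
$$Y_B=\int_B\varphi\big((u-\xi'(y))/\eta\big)\,d\mu(y).$$
Since $\mathsf E[Z_B\mathbf 1_{Z_B\ge t}]=\varphi(t)$, we have $\mathsf E_N[\alpha Z_B\mid\xi']\ge Y_B$. Bessel's inequality gives
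$$V_N\ge\mathsf E_N\sum_BY_B^2.\tag{6}$$

Let $J_B$ be the indicator of $\{\min_B|\xi'-u|\le L\eta\}$. On $B$ we have $\xi=\xi'+\eta Z_B$, and therefore
$$\mathsf E_N[\Lambda_B\mid\xi']\le CJ_BY_B/\eta+\mu(B)e^{-L^2/4}/\eta'.$$
The sum of the last terms tends to zero with $\rho$.

If $J_B=1$ and $|Z_B|\le L$, then $\min_B|\xi-u|\le2L\eta$. Thus (A3) gives $\mathsf E\sum_BJ_B\le L^C\rho^{-\kappa}$. It follows that
$$c\eta\le\mathsf E\sum_BJ_BY_B\le\big(L^C\rho^{-\kappa}\,\mathsf EV_N\big)^{1/2}.$$
Hence $\mathsf EV_N\ge cL^{-C}\rho^{2s+\kappa}$. ∎

## 3 Convergence of stepwise uncertainty reduction

### 3.1 A family of algorithms

Let $\phi(t)=t^a$ with $0<a\le1$. We also allow $\phi(t)=t(1-t)$, in which case we put $a=1$. Define $S_n=\int\phi(\tau_n)\,d\mu$, and let $\Upsilon_n(x)$ be either
$$\int\phi(\mathsf E_{n,x}\tau_{n+1})\,d\mu\qquad\text{or}\qquad\mathsf E_{n,x}S_{n+1}.$$
Criterion (2) is the first form with $a=1/2$. The criteria $J_3^{\rm SUR}$ and $J_4^{\rm SUR}$ of Bect et al. (2012) are the second form with $a=1$.

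By concavity, $\mathsf E_{n,x}\tau_{n+1}\le\tau_n$ pointwise, and both forms satisfy
$$0\le\int\big[\phi(\tau_n)-\phi(\mathsf E_{n,x}\tau_{n+1})\big]d\mu\le S_n-\Upsilon_n(x)\le S_n-\mathsf E_{n,x}S_{n+1}.\tag{7}$$
In particular, $(S_n)$ is a supermartingale, as in Bect, Bachoc and Ginsbourger (2019).

Put
$$\Delta_n(x)=\min\{S_n-\Upsilon_n(x),\ \tau_n(x)^a\},\qquad\Gamma_n=\sup_x\Delta_n(x).\tag{8}$$
A *safeguarded SUR design* is a sequential design such that $\Delta_n(x_{n+1})\ge c_0\Gamma_n$ for all $n$, where $c_0\in(0,1]$ is fixed. The second term in (8) is the safeguard. It rules out points whose own uncertainty is below the current gain, much as implementations prune nearly certain candidates.

Given a tolerance $g>0$, the algorithm stops at
$$N_g=\min\{n:\Gamma_n\le g\}.$$
The design itself does not depend on $g$. Define
$$\beta=\frac{\kappa}{s+\kappa},\qquad\theta=\min\Big\{\frac{2s+\kappa}{s+\kappa},\frac1a\Big\},\qquad p=\frac\theta\beta=\min\Big\{1+\frac{2s}\kappa,\ \frac1a\Big(1+\frac s\kappa\Big)\Big\}.$$

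**Theorem 2.** *For every safeguarded SUR design, as $g\to0$,*
$$\mathsf EN_g\le g^{-\beta}\log^C(1/g),\qquad\mathsf E(\alpha_{N_g}-\alpha)^2\le g^{\theta-o(1)}.$$
*Moreover, $|\alpha_n-\alpha|\le n^{-p/2+o(1)}$ almost surely as $n\to\infty$. If $s\le1$, these conclusions also hold with the safeguard removed from (8).*

Thus $n$ evaluations on average give a mean square error of at most $n^{-p+o(1)}$. This matches Theorem 1 whenever
$$a\le a^*:=\frac{s+\kappa}{2s+\kappa}.$$
Since $a^*>1/2$, criterion (2) is always covered. The rest of this section proves Theorem 2.

### 3.2 Control of the number of evaluations

Let $g$ be small and put $L=\log(1/g)$. Call $y$ *uncertain* at time $n$ if $\tau_n(y)^a>g$. Whenever $\tau_n(y)^a\ge c_0g/2$, we have
$$|\xi_n(y)-u|\le L\sigma_n(y),\qquad\mathsf P_n\{|\xi(y)-u|>2L\sigma_n(y)\}\le2e^{-L^2/2}.\tag{9}$$

**Lemma 1.** *Suppose $\Gamma_n\le g$. Let $Q$ be a cube of bounded side $R$, and let $0<\bar\sigma\le R^s$. The set $A$ of uncertain points of $Q$ with $\sigma_n\ge\bar\sigma$ satisfies*
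$$\int_A\tau_n^a\,d\mu\le(LR^s/\bar\sigma)^C\,g.$$

*Proof.* Let $v_y=k_n(\cdot,y)/\sigma_n(y)$, and let $\delta=c/L$ with $c$ small. Divide $Q$ into cubes of side comparable to a small multiple of $(\delta\bar\sigma)^{1/s}$. By (A1), within each of them the unit vectors $v_y$, $y\in A$, lie within $\delta/4$ of a space of bounded dimension. Hence $A$ splits into $(LR^s/\bar\sigma)^C$ classes in which $\|v_x-v_y\|\le\delta$.

Take $x,y$ in one class. Put $t=(\xi_n(y)-u)/\sigma_n(y)$ and $\zeta=\langle v_x,v_y\rangle$, so that $\sqrt{1-\zeta^2}\le\delta$. After an evaluation at $x$, misclassifying $y$ requires $|t+\zeta Z|\le\delta|Z'|$, where $Z,Z'$ are independent standard Gaussian variables.

The density of $t+\zeta Z$ at $z$ is at most $2\varphi(t)e^{|tz|}$, and $|t|\le L$. Therefore
$$\mathsf E_{n,x}\tau_{n+1}(y)\le C\delta\varphi(t)\le C\delta L\,\tau_n(y).$$
For small $c$, (7) now shows that $S_n-\Upsilon_n(x)$ is at least a quarter of the integral of $\tau_n^a$ over the class. Since $x$ is uncertain and $\Delta_n(x)\le g$, this gain is at most $g$. Summing over the classes proves the lemma. ∎

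**Proposition 1.** *We have $\mathsf ES_{N_g}\le L^Cg^{1-\beta}$ and $\mathsf EN_g\le L^Cg^{-\beta}$.*

*Proof.* Each step before $N=N_g$ lowers $S_n$ by at least $c_0g$ in conditional mean. Hence $\mathsf EN\le1/(c_0g)$.

Put $r_0=g^{1/(s+\kappa)}$. The points outside a ball of radius $C\sqrt L$, and the points that are not uncertain, contribute at most $2g$ to $S_N$. By (9), the uncertain points with $\sigma_N\le r_0^s$ have expected measure at most $CLr_0^s$.

For dyadic $\rho\in[r_0,1]$, consider the uncertain points of the ball with $(\rho/2)^s<\sigma_N\le\rho^s$. By (9) and (A3), they meet at most $L^C\rho^{-\kappa}$ dyadic cubes of side $\rho$ on average. By Lemma 1, each cube contributes at most $L^Cg$. Since $r_0^s=gr_0^{-\kappa}=g^{1-\beta}$, the first bound follows.

Optional stopping gives $\mathsf E(N_{g/2}-N_g)\le2\,\mathsf ES_{N_g}/(c_0g)$. Summing over a geometric sequence of tolerances gives the second bound. ∎

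### 3.3 Control of the variance

From now on $N=N_g$. For an $\mathcal F_N$-measurable set $A$, let $\alpha(A)=\int_A\mathbf 1_{\xi\ge u}\,d\mu$. Minkowski's inequality gives
$$\operatorname{var}_N\alpha(A)\le\Big(\int_A\sqrt{\tau_N}\,d\mu\Big)^2 .$$
The next lemma replaces the square of a sum by a sum of squares. It is a variant of inequalities of Gebelein type (see Beśka and Ciesielski, 2006).

**Lemma 2.** *Let $(A_j)$ be a finite partition of $A$, and let $e_j$ be seminorms on $\mathcal H_N$. Suppose that, for all $f\in\mathcal H_N$,*
$$\sum_je_j(f)^2\le C_1\|f\|^2,\qquad|f(y)|\le C_2\,\sigma_N(y)\,e_j(f)\quad(y\in A_j).$$
*Then*
$$\operatorname{var}_N\alpha(A)\le C_1C_2^2\sum_j\Big(\int_{A_j}\sqrt{\tau_N}\,d\mu\Big)^2.$$

*Proof.* Let $h_i(y)$, $i\ge1$, be the normalized Hermite coefficients of $\mathbf 1_{\xi(y)\ge u}$ under $\mathsf P_N$. Then $\sum_ih_i(y)^2\le\tau_N(y)$. With $v_y$ as above, Mehler's formula gives
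$$\operatorname{var}_N\alpha(A)=\sum_{i\ge1}\Big\|\int_Ah_i(y)\,v_y^{\otimes i}\,d\mu(y)\Big\|^2.$$
Write a unit tensor as $T=\sum_mf_m\otimes t_m$, with $(t_m)$ orthonormal and $\sum_m\|f_m\|^2=1$. For $y\in A_j$,
$$\langle T,v_y^{\otimes i}\rangle^2\le\sum_m\frac{f_m(y)^2}{\sigma_N(y)^2}\le C_2^2\sum_me_j(f_m)^2.$$
The right-hand sides sum over $j$ to at most $C_1C_2^2$. By the Cauchy–Schwarz inequality, the $i$th term of the variance is at most $C_1C_2^2\sum_j(\int_{A_j}|h_i|\,d\mu)^2$. Sum over $i$ and apply Minkowski's inequality in $\ell^2$. ∎

Fix a small $\varepsilon>0$ and put $K=\lceil g^{-\varepsilon}\rceil$. We shall prove that $\mathsf EV_N\le K^Cg^\theta$. **The exponents $C,b,b',b_i$ below do not depend on $\varepsilon$.** For small $g$, any factor $L^C$ or $e^{C\sqrt L}$, and any constant depending on $\varepsilon$, is at most $K$.

The quantity $(\mathsf E\operatorname{var}_N\alpha(A))^{1/2}$ is subadditive over disjoint sets, and $\theta\le\min(2,1/a)$. We may therefore discard three sets:

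- the complement of a ball of radius $C\sqrt L$, which contributes at most $g^2$ to the variance;
- the points that are not uncertain, which contribute at most $g^{1/a}$;
- the uncertain points with $\sigma_N\le g^2$, whose expected measure is at most $CLg^2$ by (9).

What remains splits into $L^C$ sets of the form
$$A=\{y\in U:\ y\text{ is uncertain},\ \bar\sigma/2<\sigma_N(y)\le\bar\sigma\},$$
where $U$ is a unit lattice cube and $\bar\sigma\le1$ is dyadic. Fix one such set.

Let $\bar w$ be the value of $w$ at the center of $U$. By (3), $\bar w/K\le w\le K\bar w$ at bounded distance from $U$. If $\bar w\le g$, then $\mu(U)\le Kg$ and there is nothing to prove. Otherwise, define $r\in[cg,1)$ by
$$r^{s+\kappa}=g/\bar w.$$
Let $\rho$ be the smallest number $K^{-j}$, $j\ge0$, that is at least $\max(r,\bar\sigma^{1/s})$.

*Grid cubes* are the $K$-adic subcubes of $U$ of side at least $\rho$, and *cells* are those of side $\rho$. There are at most $2/\varepsilon$ generations of grid cubes. For $A'\subset A$, put
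$$m(A')=\frac{\rho^s}{\bar\sigma}\int_{A'}\sqrt{\tau_N(y)}\,dy.$$

**Lemma 3.** *We have*
$$\mathsf E\sum_{B\text{ cell}}m(A\cap B)^2\le K^Cr^{(s+\kappa)\theta}.\tag{10}$$

*Proof.* Let $v_B$ be the Lebesgue measure of $A\cap B$, and let $n_A$ be the number of cells meeting $A$. By (9), Jensen's inequality and (A3),
$$\mathsf E\sum_Bv_B^2\le K\bar\sigma^2\rho^\kappa,\qquad\mathsf En_A\le K\rho^{-\kappa}.\tag{11}$$
If $\bar\sigma<r^s$, then $\rho\le Kr$. The first inequality bounds the left side of (10) by $K^Cr^{2s+\kappa}$, which suffices.

Otherwise $\bar\sigma\ge(\rho/K)^s$, and Lemma 1 gives $\int_{A\cap B}\tau_N^a\,dy\le K^Cr^{s+\kappa}$. Put $\lambda=\min(1,1/(2a))$. Hölder's inequality gives
$$m(A\cap B)\le K^Cr^{\lambda(s+\kappa)}v_B^{1-\lambda}.$$
A second application bounds the left side of (10) by
$$K^Cr^{2\lambda(s+\kappa)}(\mathsf En_A)^\lambda\Big(\mathsf E\sum_Bv_B^2\Big)^{1-\lambda}\le K^C\rho^{2s+\kappa}(r/\rho)^{2\lambda(s+\kappa)}.$$
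On $r\le\rho\le1$, the last expression is largest at an endpoint. This gives (10). ∎

Since $\bar w^2r^{(s+\kappa)\theta}\le Cg^\theta$, it remains essentially to verify the hypothesis of Lemma 2 for pieces that each meet at most $K^C$ cells.

### 3.4 Level sets as norming sets

Norming sets are a standard tool in scattered data approximation (Wendland, 2005). Here the norming set is the level set of $\xi$, viewed in suitable coordinates.

Let $I=[-1,1]^d$, write $z=(z',z_d)$, and put $D_1=\lceil s\rceil^{\lceil2ds\rceil}$. Let $Q$ be a grid cube of side $R$, and let $Q^*$ be its concentric dilate by the factor $4d+8$. A *chart* at $Q$ is, up to a permutation of the coordinates, a map
$$\Phi(z)=y+(Rz',\ q(z')+hz_d).$$
Here $y\in Q$, $R^{s+1-\gamma}\le h\le R$, and $q$ is a polynomial of degree at most $D_1$ with $|q|\le2dR$ on $[-2,2]^{d-1}$. Such a map sends $2I$ into $Q^*$, is $CR$-Lipschitz there, and has Jacobian at least $R^{s+\kappa}$.

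We restrict $y$, $h$ and the coefficients of $q$ to multiples of the largest power of $1/K$ below $g^{2s+4}$. There are then at most $g^{-C}$ charts. Rounding to this mesh does not affect the estimates below.

Put $F=(\xi\circ\Phi-u)/R^s$. Given an integer $M$, call the chart *$b$-admissible* for the path $\xi$ if the following two conditions hold.

1. $|F(z)-F(\tilde z)|\le K^b|z-\tilde z|^{\gamma/2}$ on $I$.
2. There are $M$ segments in $I$ whose images are mutually at distance at least $K^{-b}R$. On each of them, $F\ge K^{-b}$ at one end and $F\le-K^{-b}$ at the other.

**Lemma 4.** *For every $b$ there is $b'$ such that, if $M$ is large enough in terms of $b$ and $\varepsilon$, the following hold with probability at least $1-g^3$.*

*(a) For every $b$-admissible chart and every polynomial $P$ of degree at most $D_2=\lceil\nu\rceil D_1$, the function $F$ has a zero $z\in I$ with $|P(z)|\ge K^{-b'}\sup_I|P|$.*

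*(b) No grid cube of side $R$ has $M$ children with disjoint triples on each of which the minimum or the maximum of $\xi$ is within $K^{-s-d-1}R^s$ of $u$.*

*Proof.* Suppose (a) fails for a chart and a polynomial with $\sup_I|P|=1$. Replace $P$ by a nearby element of a fixed $K^{-b'}$-net of the unit sphere. Then $|P|\le2K^{-b'}$ at every zero of $F$ in $I$.

By condition 1, we can move the ends of the segments by $t=K^{-C}$ while keeping their signs and half their separation. On any subcube of $I$ of side $t$, the supremum of $|P|$ is at least $ct^{D_2}$. Also, $P$ is $C$-Lipschitz on $I$. We may therefore assume that the ends lie on a fixed lattice of mesh $K^{-b_0}$, and that $|P|\ge K^{-b_0}$ at one end of each segment. The exponent $b_0$ does not depend on $b'$.

Parametrize such a segment by $t\in[0,1]$ from that end, and factor the restriction of $P$ as $P(0)\prod_i(1-t/t_i)$. The segment contains a zero of $F$. At that zero,
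$$|t-t_i|\le CK^{-(b'-b_0)/D_2}$$
for some root $t_i$. By condition 1, at the point of the segment whose parameter is closest to $t_i$, we have
$$|F|\le\delta:=CK^{\,b-\gamma(b'-b_0)/(2D_2)}.$$

For a given chart and net polynomial, all these points belong to a deterministic set of at most $CK^{2db_0}$ points. We have found $M$ of them, with images $K^{-b}R/2$ apart, at which $|\xi\circ\Phi-u|\le\delta R^s$. By (A2), this has probability at most $(CK^{2db_0+bs}\delta)^M$.

Choose $b'$ so that this bound is at most $K^{-M}$. For large $M$, the union over charts and net polynomials has probability at most $g^3/2$.

For (b), fix a grid cube. By (A2), the probability of failure is at most $(2K^d)^M(CK^{-d-1})^M=(C/K)^M$. A union bound over the grid cubes finishes the proof. ∎

The next lemma says that, when the algorithm stops, the design is dense along the level set.

**Lemma 5.** *For all $b,b_1>0$ there is $b_2$ with the following property. Let $Q$ be a grid cube of side $R\ge K^{b_2}\rho$, and let $\ell=K^{-b_1}R$. With $\mathsf P_N$-probability at least $0.9$, for every chart at $Q$ satisfying condition 1 and every zero $z\in I$ of $F$, there is a design point within $2\ell$ of $\Phi(z)$.*

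*Proof.* Let $W$ be the set of points of $Q^*$ at distance at least $\ell$ from the design at which $|\xi-u|\le\ell^s/L$. At that distance, $\sigma_N\ge c\ell^s$ by (A2). Points that are not uncertain have $\tau_N\le g\le Cr^{s+\kappa}$. Thus (A4) and Lemma 1 give
$$\mathsf E_N\operatorname{vol}(W)\le K^Cr^{s+\kappa}.$$

Suppose a zero $z$ violates the conclusion. By condition 1, $\Phi$ maps the part of $I$ within $K^{-C}$ of $z$ into $W$. Then $\operatorname{vol}(W)\ge K^{-C}R^{s+\kappa}$. These exponents do not depend on $b_2$, and $R\ge K^{b_2}r$. Markov's inequality concludes the proof. ∎

We also need a volume-doubling argument of the kind used for linear bandits (Dani, Hayes and Kakade, 2008).

**Lemma 6.** *A cube of side $\ell\le1/2$ contains at most $C\log(1/\ell)$ design points $x_i$ with $\sigma_{i-1}(x_i)>C\ell^s$.*

*Proof.* By (A1), for $x$ in the cube, $k(\cdot,x)$ lies within $\delta=C\ell^s$ of a bounded vector $t_x$ in a space of bounded dimension. Let $E_i$ be the convex hull of the $\delta$-ball of this space and of the vectors $\pm t_{x_j}$, where $j<i$ and $x_j$ is in the cube.

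Recall that $\sigma_{i-1}(x_i)$ is the distance from $k(\cdot,x_i)$ to the span of its predecessors. If $t_{x_i}\in2E_i$, this distance is at most $5\delta$.

Otherwise, $E_{i+1}$ contains a boundary point $t$ of $2E_i$. It then contains $\frac34t+\frac14E_i$, which is disjoint from $E_i$. The volume thus grows by a fixed factor, which can happen only $C\log(1/\ell)$ times. ∎

### 3.5 Locality of the Kriging error

Choose a noninteger $s'\in(s-\varepsilon/5,s)$. Call a path *typical* if $\|\xi\|_{C^{s'}(U^*)}\le L$ and the conclusions of Lemma 4 hold for the two values of $b$ used below, with a common $M$. Note that $CLR^{s'}\le KR^s$ for all $R\in[\rho,1]$.

Let $\mathcal G\in\mathcal F_N$ be the event that $\mathsf P_N(\xi\text{ is typical})\ge0.99$ and
$$|\xi(x_i)-\xi_{i-1}(x_i)|\le L\sigma_{i-1}(x_i)\quad\text{for all }i\le N.$$
Then $\mathsf P(\mathcal G^c)\le Cg^3+2e^{-L^2/2}\,\mathsf EN\le Cg^3$. On $\mathcal G$, the safeguard and (9) give
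$$|\xi(x_i)-u|\le2L\sigma_{i-1}(x_i),\qquad i\le N.\tag{12}$$

For a constant $b_2$ fixed in the proof below, put
$$G_0=\begin{cases}K^3(K^{b_2}\rho)^{s-1},&1<s\le2,\\ \rho^{1-1/d},&s>2.\end{cases}$$
If $s>1$, call $y\in A$ *steep* when $\mathsf P_N\{|\nabla\xi(y)|_\infty\ge G_0\}\ge1/2$. If $s\le1$, no point is steep. Let $A_0$ be the set of non-steep points if $s>2$, and let $A_0=\emptyset$ otherwise.

The seminorms $e_Q$ are those of (A1).

**Proposition 2.** *There is $b_3$ such that the following holds on $\mathcal G$ when $\rho\le K^{-b_3}$. Outside a remainder meeting at most $K^C$ cells, each $y\in A\setminus A_0$ can be assigned to a grid cube $Q$ such that*
$$|f(y)|\le K^C\rho^s\,e_{Q^*}(f)\qquad\text{for all }f\in\mathcal H_N.\tag{13}$$
*The points assigned to any one cube meet at most $K^C$ cells.*

*Proof.* Inequality (13) depends only on the design. To prove it, we may therefore use any convenient path from an event of positive $\mathsf P_N$-probability.

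*Step 1: a chart at a steep point.* Here $s>1$, so $d\ge2$. Assign a steep point $y$ to the grid cube $Q\ni y$ of side $R=K^{b_2}\rho$. Choose a typical path that agrees with the data, lies in the event of Lemma 5, and satisfies
$$|\xi(y)-u|\le2L\rho^s\le R^s,\qquad G:=|\nabla\xi(y)|_\infty\ge G_0.$$
By symmetry, assume $G=\partial_d\xi(y)$.

Let $T(x)=\nabla\xi(y)\cdot x+T_2(x)$ be the Taylor polynomial of $\xi(y+x)-\xi(y)$ of degree $\lfloor s'\rfloor$. On $Q^*$, its remainder is at most $KR^s$, with gradient at most $KR^{s-1}$.

If $s\le2$, then $T_2=0$. If $s>2$, then $|\nabla T_2|\le KR\le\rho^{1/(2d)}G$, provided $b_3$ is large. In both cases $G\ge K^3R^{s-1}$, and $G/2\le\partial_d\xi\le2G$ on $Q^*$.

Define polynomials
$$q_0(z')=-\frac RG\sum_{i<d}\partial_i\xi(y)z_i,\qquad q_{j+1}(z')=q_0(z')-\frac1G\,T_2(Rz',q_j(z')).$$
On $[-2,2]^{d-1}$, they stay within $R$ of $q_0$, and the iteration contracts with ratio $\rho^{1/(2d)}$. Moreover, $T(Rz',q_j)=G(q_j-q_{j+1})$. Thus $q=q_{\lceil2ds\rceil}$ has degree at most $D_1$ and satisfies $|T(Rz',q(z'))|\le R^s$.

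Take the chart with this $q$ and $h=K^2R^s/G$. Since $q(0)=0$, we have $y\in\Phi(I)$. Also,
$$|F(z',0)|\le2K\ \text{ on }[-2,2]^{d-1},\qquad K^2/2\le\partial_dF\le3K^2\ \text{ on }\Phi^{-1}(Q^*).\tag{14}$$
In particular, $|F|\le CK^2$ on $2I$. There, $F$ differs from a polynomial of bounded degree by a function of $C^1$ norm at most $CK$. Markov's polynomial inequality gives
$$|\nabla F|\le CK^2\quad\text{on }2I.\tag{15}$$
By (14), $F$ passes from below $-1$ to above $1$ along every vertical segment crossing $I$. The chart is therefore $3$-admissible.

*Step 2: the bound at a steep point.* Let $b'$ be given by Lemma 4 for $b=3$. Put $b_1=b'+2$, and let $b_2\ge1$ and $\ell$ be given by Lemma 5.

For $f\in\mathcal H_N$, let $P=(\Pi_{Q^*}f)\circ\Phi$. Choose a zero $z\in I$ of $F$ with $|P(z)|\ge K^{-b'}\sup_I|P|$.

Starting from $z$, take $K$ vertical segments crossing $I$, spaced $5\ell/R$ apart. Each contains a zero of $F$. By (14) and (15), the images of these zeros lie within $CK\ell$ of $\Phi(z)$. Lemma 5 then provides $K$ distinct design points within $CK\ell$ of $\Phi(z)$.

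By Lemma 6 and (12), one of them, say $x_i=\Phi(\tilde z)$, satisfies
$$|F(\tilde z)|\le CL(K\ell/R)^s\le CLK^{1-b_1}.$$
We also have $|\tilde z'-z'|\le CK^{1-b_1}$, so (15) gives $|F(\tilde z',z_d)|\le CK^{3-b_1}$. By (14), it follows that $|\tilde z-z|\le CK^{1-b_1}$. Consequently,
$$|P(\tilde z)|\ge\tfrac12K^{-b'}\sup_I|P|.$$
Since $f(x_i)=0$, (A1) gives $|P(\tilde z)|\le CR^se_{Q^*}(f)$. As $y\in\Phi(I)$ and $R=K^{b_2}\rho$, this proves (13).

*Step 3: crowded cubes.* It remains to treat the non-steep points when $s\le2$. Call a grid cube *crowded* if its side $R$ is at least $K^{b_4}\rho$ and at least $2\cdot3^dM$ of its children contain non-steep points of $A$. The constant $b_4$ will be chosen large.

In a crowded cube $Q$, pick $2M$ of these children with disjoint triples, and a non-steep point in each. Choose a typical path in the event of Lemma 5 such that, at all these points,
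$$|\xi-u|\le2L\rho^s\le K^{-s-d-1}R^s.$$
If $s>1$, require also that $|\nabla\xi|_\infty<G_0$ at one of them. These requirements hold together with positive $\mathsf P_N$-probability.

Take the chart centered in $Q$ with $q=0$ and $h=R$. If $s\le1$, condition 1 follows from the Hölder bound on $\xi$. If $s>1$, it follows from $|\nabla\xi|\le CK^{3+b_2}R^{s-1}$ on $Q^*$.

By Lemma 4(b), on at least $M$ of the chosen children, $\xi-u$ takes values above $K^{-s-d-1}R^s$ and below $-K^{-s-d-1}R^s$. The chart is thus $b$-admissible with $b=b_2+d+4$, which does not depend on $b_4$.

Let $b'$ be the corresponding exponent in Lemma 4. Take $b_4$ large enough for Lemma 5 to apply with $b_1=b'+1$. For $P=(\Pi_{Q^*}f)\circ\Phi$, the zero supplied by Lemma 4 is then within $2K^{-b'-1}$ of a design point in chart coordinates. As in Step 2, $\sup_I|P|\le K^CR^se_{Q^*}(f)$.

This time $\Phi(I)$ is a cube comparable to $Q^*$. Hence
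$$\sup_{Q^*}|f|\le K^CR^se_{Q^*}(f).$$
Let $\chi$ be the cutoff of (A1) for $Q^*$. Then $\chi f\in\mathcal H_N$ and $\|\chi f\|\le K^Ce_{Q^*}(f)$. For every $y\in A\cap Q$,
$$|f(y)|\le\sigma_N(y)\|\chi f\|\le K^C\rho^se_{Q^*}(f).$$
This is (13), however large $R/\rho$ may be.

*Step 4: assignment.* Assign each non-steep point to the smallest crowded cube containing it. If there is none, put it in the remainder.

Consider the points assigned to $Q$. Every proper grid subcube of $Q$ containing one of them is not crowded. Down to side $K^{b_4}\rho$, each such subcube therefore has fewer than $2\cdot3^dM$ children containing these points. They meet at most
$$K^d(2\cdot3^dM)^{2/\varepsilon}K^{db_4}\le K^C$$
cells. The same count applies to the remainder. The steep points assigned to a cube meet at most $K^{db_2}$ cells. ∎

### 3.6 End of the proof of Theorem 2

If $\rho>K^{-b_3}$, there are at most $K^C$ cells. Minkowski's inequality, the Cauchy–Schwarz inequality and Lemma 3 then give the desired bound for $A$.

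Assume now $\rho\le K^{-b_3}$. The event $\mathcal G^c$ contributes at most $Cg^3$. On $\mathcal G$, apply Lemma 2 to the partition of Proposition 2, using the norm $\|\cdot\|$ for the remainder. The cubes $Q^*$ overlap at most $C/\varepsilon$ times, so we can take $C_1=K$ and $C_2=K^C\rho^s/\bar\sigma$. Each piece meets at most $K^C$ cells, and thus
$$\operatorname{var}_N\alpha(A\setminus A_0)\le K^C\bar w^2\sum_{B\text{ cell}}m(A\cap B)^2.$$
By Lemma 3, the expectation of the right side is at most $K^Cg^\theta$.

It remains to treat $A_0$ when $s>2$. This set is small enough for Minkowski's inequality to suffice. Let $v_0$ be its Lebesgue measure and $n_0$ the number of cells it meets, both set to zero outside $\mathcal G$. Let
$$W(\eta,t)=\operatorname{vol}\{y\in U:|\xi(y)-u|\le\eta,\ |\nabla\xi(y)|_\infty\le t\}.$$
For $y\in A_0$, with $\mathsf P_N$-probability at least $1/4$, the path is typical, $|\xi(y)-u|\le2L\bar\sigma$ and $|\nabla\xi(y)|_\infty<G_0$. In that case $|\nabla\xi|_\infty\le2G_0$ and $|\xi-u|\le CG_0\rho$ on the whole cell of $y$. Hence
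$$v_0\le4\,\mathsf E_NW(2L\bar\sigma,G_0),\qquad n_0\rho^d\le4\,\mathsf E_NW(CG_0\rho,2G_0).$$
Since $G_0^d=\rho^\kappa$, (A3) yields
$$\mathsf Ev_0^2\le K\bar\sigma^2\rho^\kappa,\qquad\mathsf En_0^2\le K\rho^{-\kappa}.$$

These are the bounds (11), with $v_0^2$ and $n_0^2$ in place of $\sum_Bv_B^2$ and $n_A$. In the two cases of Lemma 3 we have, respectively,
$$m(A_0)\le\rho^sv_0/\bar\sigma\qquad\text{and}\qquad m(A_0)\le K^C(n_0r^{s+\kappa})^\lambda v_0^{1-\lambda}.$$
The same computation gives $\mathsf E[m(A_0)^2;\mathcal G]\le K^Cr^{(s+\kappa)\theta}$. Thus $A_0$ also contributes at most $K^Cg^\theta$.

We have proved $\mathsf EV_{N_g}\le K^Cg^\theta$. Since $\varepsilon$ is arbitrary, the mean square bound follows. The bound on $\mathsf EN_g$ is Proposition 1.

Doob's inequality gives $\mathsf E\sup_{n\ge N_g}(\alpha_n-\alpha)^2\le C\,\mathsf EV_{N_g}$. Apply the Borel–Cantelli lemma along $g=2^{-j}$. Almost surely, for large $j$,
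$$N_g\le g^{-\beta-\varepsilon},\qquad\sup_{n\ge N_g}|\alpha_n-\alpha|\le g^{\theta/2-\varepsilon}.$$
This is the almost sure rate.

Finally, the safeguard was needed only for (12), which was used only at steep points. There are none when $s\le1$. ∎

## 4 Criteria with a large exponent

This section shows that the restriction $a\le a^*$ is necessary. The algorithm tolerates regions in which an error of large volume has probability about $g^{1/a}$. When $a>a^*$, these rare errors dominate the mean square error.

**Theorem 3.** *For every safeguarded SUR design, $\mathsf EN_g=g^{-\beta+o(1)}$. Moreover, for every $\varepsilon>0$,*
$$\limsup_{g\to0}\ g^{-1/a-\varepsilon}\,\mathsf EV_{N_g}=\infty,\qquad\limsup_{n\to\infty}\ n^{(1+s/\kappa)/a+\varepsilon}\,\mathsf EV_n=\infty.$$
*Consequently, $\mathsf EV_{N_g}=(\mathsf EN_g)^{-1-2s/\kappa+o(1)}$ if and only if $a\le a^*$.*

*Proof.* We first bound $N_g$ from below. Fix a small $\varepsilon'>0$. For $g=2^{-j}$, define
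$$1/\rho=\lceil g^{\varepsilon'-1/(s+\kappa)}\rceil,\qquad n_j=\lfloor g^{\varepsilon'}\rho^{-\kappa}\rfloor\ge cg^{-\beta+(1+\kappa)\varepsilon'}.$$
Use the notation of the proof of Theorem 1, with $N=\min(N_g,n_j)$. Apply (5) to the cubes that are not empty, and apply (A4) and Proposition 1 to the empty ones. This gives
$$\mathsf E[\Lambda(\eta');\,N_g\le n_j]\le Cg^{\varepsilon'/2}+L^Cg^{s\varepsilon'},$$
which is summable in $j$.

By (A3), $\Lambda(\eta')$ converges almost surely to a limit $\Lambda_\infty$ with $\mathsf P(\Lambda_\infty>0)>0$. On $\{\Lambda_\infty>0\}$, we therefore have $N_{2^{-j}}>n_j$ for all large $j$. Fatou's lemma, the monotonicity of $N_g$ and Proposition 1 give the first claim.

Next we locate evaluations far from the threshold. By Proposition 1, the supermartingale $S_n$ tends to zero almost surely. Hence $\Gamma_n\to0$. Also $\Gamma_n>0$ for each $n$, since otherwise Lemma 1 with $g\to0$ would force $S_n=0$.

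The $C(U_0)$-valued martingale $\xi_n$ converges uniformly. If a ball in $U_0$ were never visited, then by (A2), $\tau_n$ would stay bounded below on a smaller ball. This contradicts $S_n\to0$. So the design is dense in $U_0$, and $\xi_n\to\xi$ uniformly there.

Choose $\delta>0$ such that
$$\mathcal A=\{\Lambda_\infty>0,\ \max_{U_0}|\xi-u|>2\delta\}$$
has positive probability. Let $T_j$ be the first $n\ge n_j$ at which $\Gamma_n\le2^{-j}$ and some $y\in U_0$ satisfies
$$|\xi_n(y)-u|\ge\delta,\qquad\tau_n(y)^a\ge c_02^{-j-1}.\tag{16}$$

On $\mathcal A$, infinitely many points $x_{n+1}\in U_0$ satisfy the first inequality. By (8), they satisfy the second for the index $j$ with $2^{-j-1}<\Gamma_n\le2^{-j}$. These indices tend to infinity, and $n\ge N_{2^{-j}}>n_j$ eventually. Thus infinitely many $T_j$ are finite on $\mathcal A$. By the Borel–Cantelli lemma,
$$\mathsf P(T_j<\infty)\ge j^{-2}\quad\text{for infinitely many }j.\tag{17}$$

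Finally, we bound the variance at $T=T_j<\infty$. Let $g=2^{-j}$, $L=\log(1/g)$, and let $y$ be as in (16). By (9), $\sigma_T(y)\ge\delta/L$. By the increment bound in (A3), $y$ is then at distance at least $L^{-C}$ from the design.

Apply (A2) to a single cube $B$ centered at $y$, with side $L^{-C}$ and amplitude $\eta\le\sigma_T(y)/L$. The variable $\xi'(y)$ has mean $\xi_T(y)$ and variance $\sigma_T(y)^2-\eta^2$. Since $|\xi_T(y)-u|\le L\sigma_T(y)$, its density on $[u-\eta,u+\eta]$ is at least $c\tau_T(y)$. Therefore
$$\mathsf P_T\{|\xi'(y)-u|\le\eta\}\ge L^{-C}g^{1/a}.$$

Outside an event of prior probability $Ce^{-cL^2}$, the $\gamma/2$-Hölder norm of $\xi$ near $U_0$ is at most $L$. The difference $\xi-\xi'$ is constant on $B$. When this Hölder bound holds and $|\xi'(y)-u|\le\eta$, we thus have $|\xi'-u|\le2\eta$ on a ball of radius $L^{-C}$, and so $Y_B\ge L^{-C}$. By (6) and (17), for infinitely many $j$,
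$$\mathsf E[V_T;\,T<\infty]\ge L^{-C}g^{1/a}.$$
Since $T\ge\max(N_g,n_j)$ and $(V_n)$ is a nonnegative supermartingale, the same lower bound holds for $\mathsf EV_{N_g}$ and $\mathsf EV_{n_j}$. Taking $\varepsilon'$ small gives both limits. The last assertion follows with Theorems 1 and 2. ∎

## 5 Example

The table gives the exponent $p$ of the mean square error for three common Matérn models. Plain Monte Carlo has exponent $1$.

| $d$ | $s$ | threshold $a^*$ | $J_3^{\rm SUR}$, $J_4^{\rm SUR}$ ($a=1$) | criterion (2) ($a=1/2$), optimal |
|---|---|---|---|---|
| 1 | 1/2 | 2/3 | 2 | 3 |
| 2 | 5/2 | 7/12 | 7/2 | 6 |
| 6 | 5/2 | 3/4 | 3/2 | 2 |

As $s/\kappa$ grows, $a^*$ decreases to $1/2$. The square root is therefore the largest power that is optimal for all the models considered here.

For the covariance $k(h)=e^{-|h|}$ on $\mathbb R$, which falls under the first row, both exponents also hold without the safeguard. The upper bounds are part of Theorem 2. In Theorem 3, the safeguard served only to produce a point satisfying (16).

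To produce such a point without it, note that by the Markov property an evaluation changes the posterior only between its two neighbors in the design. A gain of at least $c_0\Gamma_n$ thus forces $\tau_n^a\ge c_0\Gamma_n$ somewhere in that interval. Since the design is dense, on $\mathcal A$ infinitely many of these intervals lie in $\{y\in U_0:|\xi(y)-u|>2\delta\}$. This gives (16).

For general covariances, we do not know whether the safeguard can be removed from Theorem 3, or from Theorem 2 when $s>1$.

## 6 Appendix: Matérn-type processes

This section collects the standard facts used above.

**(A1) Local polynomial approximation.** Let $Q$ be a cube of bounded side $R$, and let $e_Q(f)$ be the Sobolev–Slobodeckij seminorm of order $\nu$ on $Q$. There is a continuous linear map $\Pi_Q$ into the polynomials of degree less than $\nu$ such that
$$\sup_Q|f-\Pi_Qf|\le CR^se_Q(f).$$
This follows from the Bramble–Hilbert lemma (Dupont and Scott, 1980, including fractional orders), the Sobolev embedding and scaling. By duality, the functions $k_n(\cdot,y)$, $y\in Q$, lie within $CR^s$ of a subspace of $\mathcal H_n$ of bounded dimension.

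If a family of cubes overlaps at most $m$ times, then $\sum_Qe_Q(f)^2\le Cm\|f\|^2$.

Let $\chi$ be a rescaled smooth cutoff supported inside $Q$ and equal to $1$ on the concentric cube of half the side. Scaling gives
$$\|\chi f\|\le C\big(e_Q(f)+R^{-s}\sup_Q|f|\big).$$

**(A2) Independent bumps.** Consider cubes $B$ of side $\rho\le1$ whose open triples are disjoint and contain no design point. Put $\eta=c_1\rho^s$. Let $\psi_B\ge0$ be a rescaled smooth bump supported in $3B$ and equal to $\eta$ on $B$.

For small $c_1$, we have $\|\sum_Bt_B\psi_B\|^2\le\sum_Bt_B^2$. For integer Sobolev orders this follows from scaling and the disjoint supports, and the general case follows by interpolation.

Hence $k_N-\sum_B\psi_B\otimes\psi_B$ is a covariance. After enlarging the probability space, we can write under $\mathsf P_N$
$$\xi=\xi'+\sum_BZ_B\psi_B,$$
where $\xi'$ is Gaussian and the $Z_B$ are independent standard Gaussian variables, independent of $\xi'$.

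This is a form of local nondeterminism (Berman, 1973), with two consequences. First, $\sigma_N\ge c\ell^s$ at distance at least $\ell\le1$ from the design. Second, take $N=0$ and, for each of $M$ such cubes, choose the minimum, the maximum or a fixed point value of $\xi$ on it. These $M$ variables have joint density at most $\eta^{-M}$.

**(A3) Regularity and occupation.** For noninteger $s'<s$, the $C^{s'}$ norm of $\xi$ on a bounded cube is finite and has Gaussian tails. By (4), for small $h$,
$$\operatorname{var}(\xi(y+h)-\xi(y))\le C|h|^{2\gamma}\log(1/|h|).$$

Let $Q$ be a cube of side $\rho\in[e^{-2L},1]$, with $L$ large. By the Dudley and Borell inequalities (Adler and Taylor, 2007), the oscillation of $\xi$ on $Q$ is at most $CL^2\rho^\gamma$, except with probability $C\rho$. The value at the center has a bounded density, so
$$\mathsf P\{\min_Q|\xi-u|\le CL\rho^s\}\le L^C\rho^\gamma.$$

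A conditional variance is a supremum over the unit ball of the subspace of $\mathcal H$ annihilated by the observations. Testing with a bump if $s\le1$, or with a truncated linear function if $s>1$, gives
$$\operatorname{var}(\xi(y+h)\mid\xi(y))\ge c|h|^{2\gamma}$$
for bounded $h$. The density of $(\xi(y),\xi(y+h))$ is therefore at most $C|h|^{-\gamma}$, and its gradient is at most $C|h|^{-2\gamma}$. Since $\gamma<d$,
$$\mathsf E\big[\operatorname{vol}\{y\in Q:|\xi(y)-u|\le\eta\}^2\big]\le C\eta^2\rho^{2d-\gamma}.$$

Choose $t\in(0,1)$ with $\gamma(1+t)<d$. Over a distance $\eta$, the same density varies by at most $C\eta^t|h|^{-\gamma(1+t)}$. Expanding the square gives $\mathsf E(\Lambda(\eta)-\Lambda(\eta/2))^2\le C\eta^t$. Thus $\Lambda(2^{-i})$ converges almost surely and in $L^2$ to a limit $\Lambda_\infty$, whose mean is $2\varphi(u)\mu(U_0)>0$.

Finally, let $s>2$ and $d\ge2$. The vector $(\xi(y),\nabla\xi(y))$ has a bounded density. Testing with a truncation of $|x-y|^2$ gives
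$$\operatorname{var}(\xi(y+h)\mid\xi(y),\nabla\xi(y))\ge c|h|^4.$$
For $\eta\le1$, the volume $W$ of Section 3.6 therefore satisfies
$$\mathsf EW(\eta,t)^2\le C\eta t^d\int_{|h|\le\sqrt d}\min(1,\eta|h|^{-2})\,dh\le C\eta^2t^d\log(2/\eta).$$

**(A4) A Gaussian inequality.** If $\sigma_N(y)\ge c\eta$ and $L$ is large, then
$$\mathsf P_N\{|\xi(y)-u|\le\eta/L\}\le C\tau_N(y)+e^{-L^2/4}.$$
To see this, let $t=|\xi_N(y)-u|/\sigma_N(y)$. If $t\le L$, the probability is at most $C\varphi(t)/L\le C\Psi(t)$. If $t>L$, it is at most $\Psi(L-1)$.
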